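# The Limits of Convex Marginal Returns in Multistage Network Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Donohue–Birge upper bound rests on the fact that the cost of a network flow has convex marginal returns in the capacities of links that share an initial or terminal node. This paper determines how much of that structure remains when capacities are revealed period by period. The setting is linear dynamic vehicle allocation with $n\ge3$ cities, time-dependent costs and independent capacities. For such a group of links, every jump in the gradient of the recourse function has at most $n-2$ distinct nonzero entries, and every nonzero rational vector with this property is a jump in some problem. The bound is valid for three cities over any horizon, and it can fail for four. With $d+3$ cities and a suitable horizon, every non-increasing, piecewise linear convex function of $d$ variables with rational slopes is the recourse function of $d$ links leaving one city, exactly on any prescribed box and up to an additive constant. For $d\ge2$ this is impossible with $d+1$ cities. If the number of cities is unrestricted, one later random capacity suffices.

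## 1 Introduction

A stochastic program with recourse requires the expectation of an optimal value which is convex in the random right-hand sides. When nothing else is known about this function, the standard upper bound is that of Edmundson and Madansky [12]. It uses $2^d$ realizations for $d$ independent random variables. Cheaper bounds exploit the structure of the recourse problem, as Wallace [15] did for networks.

Donohue and Birge [7] used the fact that a minimum cost flow has convex marginal returns, or is supermodular, in the capacities of links with a common initial or terminal node. Such a group of links then needs only two realizations. The underlying theory of substitutes in networks is due to Gale and Politof [9] and Granot and Veinott [10]. Murota and Shioura [13] later derived it from M♮-convexity.

A motivating application in [7] is dynamic vehicle allocation, with all demands revealed at once. In the multistage problem, demands are revealed as time passes. Frantzeskakis and Powell [8] and Cheung and Powell [4] gave lower bounds for that problem. It is natural to ask whether the upper bound of [7], or a weaker version of it, extends to the same setting.

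Work on inventory models indicates the difficulty. M♮-convexity is preserved under addition for functions of two variables, but not in general (see Chen and Li [3]). Strong structural results are accordingly available for two-dimensional states, as in Chen, Gao and Hu [2], while the analysis of many locations by Benjaafar et al. [1] relies on ordinary convexity. The failure of one preservation rule, however, does not say which functions arise, or whether some other useful property survives.

In this paper, the possible gradient jumps are characterized for every number of cities. We also show that monotonicity and convexity are all that remain once there are three more cities than links in the group. The closest results of this kind known to us are those of Itai [11] and De Loera and Onn [5], who encode arbitrary linear programs as two-commodity flows and as three-way transportation problems. Here there is one commodity, the dimension of the state does not depend on the complexity of the function encoded, and the random variables are independent.

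Section 2 formulates the problem. Section 3 proves the restriction on gradient jumps and derives the bound for three cities. Section 4 develops the construction, and Section 5 uses it to prove the main theorems. Section 6 gives a small numerical example.

## 2 Formulation of a Multistage Vehicle Allocation Problem

Consider cities $1,\ldots,n$, with $n\ge3$, and periods $1,\ldots,T$. A divisible fleet of size $F>0$ has a distribution $s$ in the simplex
$$\Delta=\Big\{s\in\mathbb R^n_+:\sum_i s_i=F\Big\}.$$
Each period has its own finite set of links. Link $k$ takes vehicles from city $i_k$ to city $j_k$ at unit cost $c_k$. Every ordered pair of cities, including $(i,i)$, has an uncapacitated *empty* link with nonnegative cost. The remaining links are *loaded*. They have nonpositive costs and may be parallel.

The capacities of loaded links are independent, nonnegative random variables with finite supports. The vector $\Phi_t$ of capacities in period $t$ is revealed at the start of that period. Put $V_{T+1}=0$ on $\Delta$, and take $\phi_k=\infty$ for empty links. The expected cost from period $t$ onward is $V_t(s)=E[Q_t(s,\Phi_t)]$, where
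$$
\begin{array}{rll}
Q_t(s,\phi)=\min & \sum_k c_kx_k+V_{t+1}(s')\\[2pt]
\text{subject to:} & \sum_{k:\,i_k=i}x_k=s_i, & i=1,\ldots,n,\\[2pt]
& \sum_{k:\,j_k=j}x_k=s'_j, & j=1,\ldots,n,\\[2pt]
& 0\le x_k\le\phi_k & \text{for all links } k \text{ of period } t.
\end{array}
\tag{1}
$$
These are polyhedral convex functions, taken to be $+\infty$ when $s\notin\Delta$.

**Definition:** Fix $t$ and $s$. Choose $d$ loaded links of period $t$ with a common initial city or a common terminal city, and fix the other capacities of that period. The resulting function $f(\phi)=Q_t(s,\phi)$ on $\mathbb R^d_+$ is a *star recourse function*. A *jump* of $f$ is the difference between the gradients of two affine pieces of $f$ whose regions share a facet.

Every star recourse function is non-increasing and convex. Let $e_k$ denote a unit vector. Following [7], $f$ has *convex marginal returns* if, for all $k\ne l$ and $\lambda,\epsilon>0$,
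$$
f(\phi+\lambda e_k+\epsilon e_l)-f(\phi+\epsilon e_l)\ \ge\ f(\phi+\lambda e_k)-f(\phi).
\tag{2}
$$
If no capacity after period $t$ is random, then (1) is an ordinary network flow problem, and (2) holds for every $n$ by [7]. The property is used through the following bound.

**Proposition 2.1** (Donohue and Birge [6, 7]) *Let $f$ be non-increasing and convex with convex marginal returns. Let $\Phi$ have independent components $\Phi_k\in[L_k,H_k]$, where $L_k<H_k$, and put $p^L=\max_k (H_k-E[\Phi_k])/(H_k-L_k)$. Then*
$$
E[f(\Phi)]\le p^Lf(L)+(1-p^L)f(H).
\tag{3}
$$

## 3 Properties of the Multistage Recourse Function

**Theorem 3.1** *In a problem with $n$ cities and any number of periods, every jump of a star recourse function has at most $n-2$ distinct nonzero entries.*

The idea is to follow the edges of the set of optimal dual prices backward in time. Along each edge, the prices of some two cities change at the same rate. Neither optimization nor expectation can remove all such ties.

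In this section, price vectors are identified when they differ by the same constant in every entry. The number of distinct entries is unaffected by this identification. Each subdifferential $\partial V_t(s)$, $s\in\Delta$, is then a nonempty pointed polyhedron. Edges are allowed to be unbounded.

Besides polyhedral duality and the sum rule for subdifferentials (see Rockafellar [14]), two elementary facts are needed.

1. An edge of a Minkowski sum of pointed polyhedra is parallel to an edge of a summand. This holds because a face of the sum is a sum of faces.
2. An edge of an affine image of a pointed polyhedron $P$ is parallel to the image of an edge of $P$. Indeed, its preimage is a face of $P$, and the edge directions of that face span its direction space.

Call $V_t$ *tied* if, for every $s\in\Delta$, every edge direction of $\partial V_t(s)$ has two equal entries.

Fix an optimal solution $(x,s')$ of (1). By complementary slackness, the optimal dual prices form the polyhedron $P$ of pairs $(y,z)\in\mathbb R^{2n}$ satisfying
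$$
\begin{array}{ll}
z\in\partial V_{t+1}(s'),\\
y_{i_k}-z_{j_k}\le c_k&\text{if }x_k<\phi_k,\\
y_{i_k}-z_{j_k}\ge c_k&\text{if }x_k>0.
\end{array}
\tag{4}
$$
The empty links $(i,i)$ bound every $y_i-z_i$ from above. Hence $P$ is pointed once common constants are factored out.

**Claim 3.1** *If $V_{t+1}$ is tied, then every edge direction $(\eta,\zeta)$ of $P$ has at most $n-1$ distinct values among its $2n$ entries.*

**Proof:** Take $(y,z)$ in the relative interior of the edge. Let $G$ be the smallest face of $\partial V_{t+1}(s')$ containing $z$. Call a link *tight* if it contributes an inequality to (4) which holds with equality at $(y,z)$. The direction space of the edge is
$$
D=\{(\eta',\zeta'):\ \zeta'\text{ is parallel to }G,\ \ \eta'_{i_k}=\zeta'_{j_k}\text{ for all tight }k\}.
$$
It has dimension one modulo constants.

Suppose that some city $i$ is the initial city of no tight link. Then $(e_i,0)$ belongs to $D$ and so spans it. This vector has $2\le n-1$ distinct entries.

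Otherwise, every entry of $\eta$ equals an entry of $\zeta$, and it suffices to show that $\zeta$ has a repeated entry. Suppose it does not. Then all tight links leaving a city $i$ end at the same city $\sigma(i)$. The equations defining $D$ reduce to $\eta'_i=\zeta'_{\sigma(i)}$, which place no restriction on $\zeta'$. Thus $G$ also has dimension one. It is an edge with direction $\zeta$, contradicting the assumption that $V_{t+1}$ is tied. □

**Claim 3.2** *Every $V_t$ is tied.*

**Proof:** The set $\partial V_{T+1}(s)$ is the cone generated by the vectors $-e_i$ with $s_i=0$. Since $n\ge3$, each of these has two equal entries.

Suppose $V_{t+1}$ is tied. The subdifferential of $Q_t(\cdot,\phi)$ at $s$ is the projection of $P$ onto $y$. By Claim 3.1 and the second fact, each of its edge directions has two equal entries. The set $\partial V_t(s)$ is a weighted Minkowski sum of these subdifferentials, so the first fact completes the induction. □

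**Proof of Theorem 3.1:** Let $\phi$ lie in the relative interior of a facet shared by two pieces of $f$. Then $\phi>0$, and $\partial f(\phi)$ is a segment parallel to the jump. By duality, it is the image of $P$ under the affine map whose $k$th component is $c_k-y_{i_k}+z_{j_k}$ if $x_k=\phi_k$, and zero otherwise.

For some edge direction $(\eta,\zeta)$ of $P$, the jump is therefore a multiple of a vector whose $k$th entry is zero or $\zeta_{j_k}-\eta_{i_k}$. Either $i_k$ or $j_k$ is the same for all the chosen links. By Claim 3.1, these differences take at most $n-2$ nonzero values. □

For three cities the theorem recovers convex marginal returns. The state is then two-dimensional, so this case is the one suggested by the preservation results in [2, 3].

**Corollary 3.1** *With three cities, every star recourse function satisfies (2). Moreover, suppose that in every period the random capacities leaving each city are replaced by the two-point distribution in (3), independently across cities and periods. The optimal value of the resulting problem is an upper bound on $V_1(s)$.*

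**Proof:** Almost every line parallel to $e_l$ passes from one piece of $f$ to the next by crossing the relative interior of a facet. At a crossing the gradient changes by a jump $a$, and $a_l>0$ by convexity. Theorem 3.1 gives $a_k\in\{0,a_l\}$. Thus $\partial f/\partial\phi_k$ is non-decreasing along almost every such line. Integration in $\phi_k$ and continuity give (2).

For the second statement, let $\bar V_t$ denote the new value functions, and assume inductively that $\bar V_{t+1}\ge V_{t+1}$. Apply Proposition 2.1 to $Q_t$ for one city at a time, conditionally on the other capacities. Then replace $V_{t+1}$ by $\bar V_{t+1}$ in (1). None of these operations decreases the expectation, so $\bar V_t\ge V_t$. □

## 4 Construction of Value Functions

We now build value functions backward in time, one loaded link at a time. Write a state as $s=N\mathbf 1+w$, where $N$ is large and $w$ belongs to
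$$Z=\Big\{w\in\mathbb R^n:\sum_iw_i=0\Big\}.$$
All functions on $Z$ below are finite, polyhedral and convex, and hence Lipschitz. A *slope bound* is a common Lipschitz constant along the directions $e_j-e_i$. Write $\alpha^+=\max\{\alpha,0\}$.

**Definition:** A *step* replaces a function $g(w)$ by one of the following:

- **(S1)** $g(w)+\ell(w)$, where $\ell$ is affine;
- **(S2)** $g(w)+\lambda(w_i-\tau)^+$, where $\lambda\ge0$;
- **(S3)** $E\big[\min_{0\le\theta\le\xi}\{g(w+\theta r)+c\theta\}\big]$, where $r=e_j-e_i$, $i\ne j$, and $c$ is real.

In (S3) there is a capacity $u\ge0$. In a *deterministic step*, $\xi=u$. In a *coin step*, $r=e_n-e_1$ and $\xi$ equals $0$ or $u$ with probability $1/2$ each.

A *program* is a finite sequence of steps applied to the zero function. A function is *realizable* if, on each bounded set, it agrees with the output of some program.

Realizable functions are closed under (S1) and (S2), and under three further operations, none of which adds a coin step.

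- **Positive multiples.** Scale every $\ell$, $\lambda$ and $c$.
- **Translations in $Z$.** A deterministic step with sufficiently negative $c$ gives $g(w+ur)+cu$.
- **Minimization along $r=e_j-e_i$**, provided $\min_{\theta\in\mathbb R}g(w+\theta r)$ is finite. A minimizer can be taken to be zero or a crossing point of two affine pieces. It therefore stays in some interval $[-u,u]$ when $w$ is bounded, and a translation and a deterministic step suffice.

The first claim turns programs into vehicle allocation problems.

**Claim 4.1** *Let $g$ be realizable, let $j_1,\ldots,j_d\ne1$ be cities, and let $\gamma\ge0$ and $R>0$. Suppose that*
$$
h(\phi)=g\Big(\sum_k\phi_k(e_{j_k}-e_1)\Big)-\gamma\sum_k\phi_k
$$
*is non-increasing on $[0,R]^d$. Then there is an $n$-city problem in which the star recourse function of links $(1,j_k)$ in period 1 equals $h$ plus a constant on $[0,R]^d$. Each later period has at most one loaded link. The only random capacities after period 1 come from the coin steps of the program used for $g$.*

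**Proof:** Choose a program whose output agrees with $g$ at all arguments needed for $h$. In (S3), adding a linear function $\ell$ before the step and subtracting it afterward allows $c$ to be replaced by $c-\ell(r)$. We may therefore assume that $c\le0$ in every such step.

Let the fleet size be $nN$. Take $N$ larger than every $|\tau|$, and larger than $dR$ plus the sum of the capacities $u$ in the program.

We add periods at the front of the problem, maintaining the following property. If $g_0$ is the function produced so far and $V$ is the current value function, then for some constant $C$,
$$
V(N\mathbf 1+w)\ge g_0(w)+C.
\tag{5}
$$
Equality holds whenever every city has at least $U$ vehicles, where $U$ is the total capacity of the steps (S3) already implemented.

In a new period, let staying cost zero. Let every empty move between distinct cities cost a slope bound for $g_0$. Such a move costs at least as much as it can lower the right side of (5). Implement the steps as follows.

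For (S1), write $\ell(w)=\sum_i\ell_iw_i+\text{constant}$. We may take $\ell_i\ge0$, since $\sum_iw_i=0$. Add $\ell_i$ to the cost of every link leaving $i$.

For (S2), use a loaded link $(i,i)$ with capacity $N+\tau$ and cost $-\lambda$. Its smallest possible contribution is
$$
-\lambda\min\{N+w_i,N+\tau\}=\lambda(w_i-\tau)^+-\lambda w_i-\lambda N.
$$
A further period of type (S1) removes the linear term.

For (S3), use a loaded link $(i,j)$ with capacity $\xi$ and cost $c$.

In each case (5) is preserved. Equality is attained without empty moves between distinct cities, provided that in (S3) every city starts with at least $U+u$ vehicles.

Finally, add a first period with empty links chosen in the same way and loaded links $(1,j_k)$ of cost $-\gamma$. From the state $N\mathbf 1$, its optimal value is $C+\min_{0\le\theta\le\phi}h(\theta)=C+h(\phi)$. □

The main difficulty is to add two value functions. A general scenario tree could branch into two different futures. With independent capacities, there is only one future network, and the vehicles are the only memory of what has happened.

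We therefore arrange that one network computes two functions in two distant regions of the state space. The regions have very different prices, so that a link which matters in one is either unused or saturated in the other. A single random load then chooses between the regions.

**Claim 4.2** *The sum of two realizable functions is realizable. Combining their programs requires one additional coin step and no additional cities.*

**Proof:** It suffices to consider the outputs $g,g'$ of programs $\Pi,\Pi'$, and to produce $g+g'$ on $\|w\|_\infty<R$ for a given $R$.

Say that $W$ *carries* a function $g_0$ at the *site* $(p,y)\in Z\times\mathbb R^n$ with radius $\rho$ if
$$
W(p+w)=g_0(w)+y\cdot w+\text{constant}\qquad(w\in Z,\ \|w\|_\infty<\rho).
$$
Steps applied to such a $W$ have the following effects.

**(a)** Suppose a step changes $g_0$ into $g_1$. Its *imitation* at the site is the same step with $\tau$ replaced by $\tau+p_i$ in (S2), and $c$ replaced by $c-y\cdot r$ in (S3). By substitution, the imitation changes $W$ into a function carrying $g_1$ at the same site. The radius falls by $u$ in (S3) and is otherwise unchanged.

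**(b)** A step (S1), or a step (S2) with $|\tau-p_i|\ge\rho$, adds a function which is affine on the ball about $p$. The result still carries $g_0$, with the same $p$ and $\rho$. The vector $y$ changes by the gradient of $\ell$ in (S1), and by $0$ or $\lambda e_i$ in (S2).

**(c)** For a step (S3), put $\kappa=c+y\cdot r$, and let $M$ be a slope bound for $g_0$. The objective being minimized is convex in $\theta$.

- If $\kappa>M$, then at each point $p+w$ of the ball the objective is increasing at $\theta=0$. So $\theta=0$ is optimal and $W$ is unchanged there, for either kind of step and any $u$.
- If $\kappa<-M$ and the step is deterministic, then at $p-ur+w$ the objective is decreasing at $\theta=u$. So $\theta=u$ is optimal. The result carries $g_0$ at $(p-ur,y)$ with the same radius, for any $u$.
- If $\kappa<-M$, the step is a coin step, and $g_0=0$, then the result is the average of $W$ and the function in the preceding case. It carries $0$ at $(p,y)$ with radius $\rho-u$.

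Let $\rho$ be $R$ plus the total capacity of the steps (S3) in $\Pi$ and $\Pi'$. Let $K>\rho$ be large. Below, $O(1)$ denotes a quantity bounded independently of $K$. The construction has four phases.

*1. Create two sites.* Use (S2) to form
$$W(w)=\sum_{i=2}^n(i-1)K(w_i-K)^+.$$
This function carries $0$ with radius $\rho$ at two sites:
$$
p^A=2K(1-n,1,\ldots,1),\quad y^A=K(0,1,\ldots,n-1);\qquad p^B=0,\quad y^B=0.
$$

*2. Run both programs.* Imitate all of $\Pi$ at site $A$, and then all of $\Pi'$ at site $B$, always using the current site. We show by induction that the function carried at the other site is preserved, and that both sites stay within $O(1)$ of their initial values.

As long as the latter holds,
$$
|p^A_i-p^B_i|\ge2K-O(1)\ \text{ for all }i,\qquad
(y^A-y^B)\cdot(e_j-e_i)\ge K-O(1)\ \text{ for }i<j.
\tag{6}
$$
The functions carried are intermediate outputs of $\Pi$ and $\Pi'$, so they have a common slope bound $M=O(1)$.

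For large $K$, the first inequality in (6) shows that (b) applies at the other site to every imitated step (S2). The second shows that $|\kappa|>M$ there for every imitated step (S3). This settles the deterministic steps.

During a coin step of $\Pi$, site $B$ still carries $0$, so (c) applies. During a coin step of $\Pi'$, the value of $\kappa$ at site $A$ is
$$c+(y^A-y^B)\cdot(e_n-e_1)>M,$$
so that site is unaffected.

Each change of a site is bounded in terms of the original step alone, and the number of steps is independent of $K$. This completes the induction. Sites $A$ and $B$ now carry $g$ and $g'$, each with radius at least $R$.

*3. Align the sites.* Write $p^A-p^B=\sum_{i<n}\alpha_i(e_{i+1}-e_i)$, and choose $\Lambda>\max_i|\alpha_i|$. For each $i<n$, apply a deterministic step with $r=e_i-e_{i+1}$, capacity $\Lambda-\alpha_i$ and cost $K/2$.

At $B$ we have $\kappa=K/2+O(1)$, and at $A$ we have $\kappa=-K/2+O(1)$. By (c), the only change is that $p^A$ increases by $(\Lambda-\alpha_i)(e_{i+1}-e_i)$. After these steps,
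$$p^A=p^B+\Lambda(e_n-e_1).$$

*4. Choose a site at random.* Let $W$ be the current function. Apply a coin step of capacity $\Lambda$, with cost so negative that $\theta=\xi$ is always optimal. For $\|w\|_\infty<R$, the result at $p^B+w$ is
$$
\tfrac12W(p^B+w)+\tfrac12W(p^A+w)+\text{constant}
=\tfrac12\big(g'(w)+g(w)\big)+\text{an affine function}.
$$
Translate, subtract the affine function and multiply by two. □

Sums and minimizations can now perform integer arithmetic on slopes, with city $n$ serving as temporary storage.

**Claim 4.3** *If $a\in\mathbb Q^n$ and $a_1=a_n=0$, then $(a\cdot w-\tau)^+$ is realizable for every real $\tau$.*

**Proof:** Call $a\in\mathbb Z^n$ *good* if $|a\cdot w|$ is realizable. The vectors $\pm e_i$ are good by (S1) and (S2).

Suppose $a$ and $b$ are good, $r=e_n-e_m$, and $b\cdot r=1$. Then
$$
\min_{\theta}\big\{|a\cdot(w+\theta r)|+|b\cdot(w+\theta r)|\big\}
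=\frac{\big|\big(a-(a\cdot r)b\big)\cdot w\big|}{\max\{1,|a\cdot r|\}}.
$$
By Claim 4.2, the vector $a-(a_n-a_m)b$ is therefore good.

Taking $b=e_n$ shows that the last entry of a good vector may be overwritten by any other entry. In particular, $e_l+e_n$ is good for $l<n$. Taking $b=e_l+e_n$ with $m\notin\{l,n\}$ adds $a_m-a_n$ to entry $l$ and overwrites the last entry by $a_m$.

Now let $a$ be good with $a_1=a_n=0$, and let $l\ne q$ belong to $\{2,\ldots,n-1\}$. The second operation with $m=q$ adds $a_q$ to $a_l$. Copying $a_q$ into the last entry and then using $m=1$ subtracts $a_q$ from $a_l$. In either case, the last entry can afterward be reset to $a_1=0$.

By the Euclidean algorithm, these reversible operations connect every integer vector $(a_2,\ldots,a_{n-1})$ with greatest common divisor one to a signed unit vector. All such vectors are therefore good. Scaling, translation and the identity $2\alpha^+=|\alpha|+\alpha$ finish the proof. □

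## 5 Recourse Functions with No Further Structure

The first consequence is that Theorem 3.1 is exact for every $n$.

**Theorem 5.1** *A nonzero vector $a\in\mathbb Q^d$ is a jump of a star recourse function in some $n$-city problem if and only if it has at most $n-2$ distinct nonzero entries.*

**Proof:** Necessity is Theorem 3.1. For sufficiency, choose $\hat a\in\mathbb Q^n$ with $\hat a_1=\hat a_n=0$ whose entries include all the values in $a$. For each $k$, choose $j_k\ne1$ with $\hat a_{j_k}=a_k$.

By Claim 4.3, $g(w)=(\hat a\cdot w-a\cdot\mathbf 1)^+$ is realizable. Claim 4.1 with $\gamma=\|a\|_\infty$ gives
$$
f(\phi)=\big(a\cdot(\phi-\mathbf 1)\big)^+-\gamma\sum_k\phi_k+\text{constant}\qquad\text{on }[0,2]^d.
$$
This function has the jump $a$. □

Thus $d+2$ cities allow any single rational jump. One more city allows the entire function to be prescribed.

**Theorem 5.2** *Let $h$ be a maximum of finitely many affine functions on $\mathbb R^d$ with rational gradients, and suppose that $h$ is non-increasing on $[0,R]^d$. Up to an additive constant, $h$ agrees on this box with the star recourse function of $d$ links leaving city 1 in period 1. The problem can be chosen to satisfy either of the following conditions.*

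1. *There are $n=d+3$ cities. Every random capacity after period 1 is on a link $(1,n)$ and takes two equally likely values.*
2. *There is only one random capacity after period 1, and it takes two equally likely values. The number of cities depends on $h$.*

*For $d\ge2$, some such functions $h$ require at least $d+2$ cities, whatever the horizon and distributions.*

**Proof:** After scaling, write $h(\phi)=\max_{1\le m\le J}(a^m\cdot\phi+\beta_m)$ with $a^m\in\mathbb Z^d$. Then
$$
h(\phi)=\min_{v_0\in\mathbb R}\Big\{v_0+\sum_{m=1}^J(a^m\cdot\phi+\beta_m-v_0)^+\Big\}.
\tag{7}
$$
Indeed, keeping only a largest term of the sum shows that the expression in braces is at least $h(\phi)$. Equality holds at $v_0=h(\phi)$.

*Condition 1.* In the expression in braces, substitute $(w_2,\ldots,w_{d+1})$ for $\phi$ and $w_{d+2}$ for $v_0$. Cities $1$ and $d+3$ do not appear, so Claims 4.2 and 4.3 show that the expression is realizable. Minimizing along $e_{d+2}-e_1$ gives $h(w_2,\ldots,w_{d+1})$. Now apply Claim 4.1 with $j_k=k+1$ and $\gamma=0$.

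*Condition 2.* Here we encode linear equations by making copies of variables, in the spirit of [5, 11]. Rewrite (7) as the minimum of $v_0+\sum_m(v_m+\beta_m)^+$ subject to
$$
v_m+v_0-a^m\cdot\phi=0,\qquad m=1,\ldots,J.
\tag{8}
$$
Besides city 1, create a sufficiently long even cycle of cities for each variable $\phi_1,\ldots,\phi_d,v_0,\ldots,v_J$. Label the cities of each cycle alternately $+$ and $-$, and choose one $+$ city as the representative of its variable. Split the edges of the cycles into two matchings $\mathcal M_0$ and $\mathcal M_1$, and put
$$
g_\nu(w)=\sum_{\{i,j\}\in\mathcal M_\nu}|w_i+w_j|,\qquad\nu=0,1.
$$
The sum $g_0+g_1$ vanishes exactly when each cycle holds copies of one value, with the signs indicated.

Each $g_\nu$ is realizable without coin steps: start with $\sum_{i\ne1}|w_i|$ and minimize along $e_i-e_j$ for every $\{i,j\}\in\mathcal M_\nu$. By Claim 4.2, followed by steps (S1) and (S2), one coin step suffices to realize
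$$
G(w)=\Gamma\big(g_0(w)+g_1(w)\big)+v_0+\sum_m(v_m+\beta_m)^+.
$$
Here $\Gamma>0$, and each $v_m$ is read from its representative city.

Partition the cities into blocks as follows.

- The representative of each $\phi_k$ forms a block by itself.
- Each equation in (8) has a block. For every variable with nonzero coefficient $\alpha$ in that equation, the block contains $|\alpha|$ cities from its cycle, labeled with the sign of $\alpha$.
- All remaining cities, including city 1, form the last block.

The cycles are taken long enough for these choices to be disjoint.

Let $g(w)$ be the infimum of $G$ over all vectors having the same block sums as $w$. Consider $w=\sum_k\phi_k(e_{j_k}-e_1)$, where $j_k$ represents $\phi_k$. In the affine space of vectors with these block sums, the zeros of $g_0+g_1$ correspond exactly to the solutions of (8) for the given $\phi$.

These zeros form a nonempty affine subspace. By linear algebra, the distance to that subspace is at most a constant times $g_0+g_1$, with the constant independent of $\phi$. The other terms of $G$ are Lipschitz. For large $\Gamma$, moving to the nearest zero therefore does not increase $G$, and so $g(w)=h(\phi)$.

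Since $G$ is Lipschitz and $g$ is finite at one point, $g$ is finite everywhere. It is obtained from $G$ by successive minimizations along directions $e_j-e_i$ within blocks, each of which is finite. Hence it is realizable with one coin step, and Claim 4.1 applies.

*Lower bound.* The function $h(\phi)=(R/2-\sum_k k\phi_k)^+$ has a jump inside the box with $d$ distinct nonzero entries. Theorem 3.1 gives $n\ge d+2$. □

The theorem rules out every bound that replaces $\Phi$ by a fixed set of scenarios and gains from the links having a common node.

**Corollary 5.1** *Let $\Phi$ and $\Psi$ be finitely supported random vectors in $\mathbb R^d_+$. Suppose that $E[f(\Phi)]\le E[f(\Psi)]$ for all star recourse functions in either class of Theorem 5.2. Then the inequality holds for every non-increasing convex function on $\mathbb R^d$.*

*Suppose also that $\Phi$ has independent components with extreme values $L_k<H_k$, that $\Psi$ takes values in $\prod_k[L_k,H_k]$, and that $E[\Psi]=E[\Phi]$. Then $\Psi$ gives positive probability to all $2^d$ vertices of this box.*

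**Proof:** A non-increasing convex function can be approximated uniformly on a box by maxima of non-increasing affine functions with rational gradients. Theorem 5.2 gives the first statement.

For the second, fix a vertex $v$. The function $\|\phi-v\|_1$ is affine on the box. Hence
$$(\epsilon-\|\phi-v\|_1)^+-\sum_k\phi_k$$
is the restriction to the box of a non-increasing convex function. The means agree and $\Pr\{\Phi=v\}>0$, so $\Psi$ has positive probability within distance $\epsilon$ of $v$ for every $\epsilon>0$. Its support is finite and therefore contains $v$. □

The error in (3) can also be large. Take $h(\phi)=-\min_k\phi_k$ and independent capacities equal to $0$ or $1$ with equal probability. Relative to $f(0)$, formula (3) promises an expected saving of at least $1/2$. The true expected saving is $2^{-d}$.

## 6 Numerical Example

The general construction uses long horizons and large costs. The bound already fails in a small problem, with four cities, three periods and one random capacity after the first period.

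Two vehicles start at city 1. Staying is free, and every other empty move not listed in Table 1 costs 100, which is never worthwhile. The capacities $\Phi_1,\Phi_2,\xi$ are independent and equal $0$ or $1$ with equal probability.

| Period | Link | Type | Cost | Capacity |
|---|---|---|---|---|
| 1 | (1,3) | loaded | −1 | $\Phi_1$ |
| 1 | (1,4) | loaded | −1 | $\Phi_2$ |
| 1 | (1,2) | empty | 2 | ∞ |
| 2 | (2,3) | empty | 0 | ∞ |
| 2 | (2,4) | loaded | −1 | $\xi$ |
| 3 | (3,3) | loaded | −2 | 1 |
| 3 | (4,4) | loaded | −3 | 1 |

Table 1: Links in the four-city problem.

Let $b\in[0,2]$ vehicles be sent to city 2, at cost $2b$. There are four cases.

1. With neither first-period load, expected later revenue is $3\min\{b,1\}+(b-1)^+$. The best choice is $b=1$, so $f(0,0)=-1$.
2. With only load (1,3), expected later revenue is at most $2+2b$. Carrying that load with $b=0$ is optimal, so $f(1,0)=-3$.
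3. With only load (1,4), expected later revenue is at most $3+2b$. In the same way, $f(0,1)=-4$.
4. With both loads, expected later revenue is at most $5+b/2$. Carrying both is optimal, so $f(1,1)=-7$.

The two loads leave the same city, yet each is worth more when the other is available. The expected cost is $-15/4$. The right side of (3) is $-4$, which is not an upper bound.

## 7 Conclusion

For arbitrary costs and independent capacities, grouping the links at a node is justified when no further uncertainty remains, or when there are only three cities. One later random capacity and a fourth city are enough for it to fail. With $n$ cities, the restriction that survives on individual rational gradient jumps is exactly the limit of $n-2$ distinct nonzero values. With $d+3$ cities, a fixed scenario bound for $d$ links at one node can use nothing beyond monotonicity and convexity.

Two questions remain open. For $d\ge2$, the least number of cities needed to realize every function in Theorem 5.2 is $d+2$ or $d+3$, and we have not determined which. The construction also depends on costs that vary greatly over time. It leaves open the possibility of cheaper bounds for problems with stationary or otherwise restricted costs.

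## References

[1] S. Benjaafar, D. Jiang, X. Li and X. Li. Dynamic Inventory Repositioning in On-Demand Rental Networks. *Management Science* **68** (2022) 7861–7878.

[2] X. Chen, X. Gao and Z. Hu. A New Approach to Two-Location Joint Inventory and Transshipment Control via L♮-Convexity. *Operations Research Letters* **43** (2015) 65–68.

[3] X. Chen and M. Li. M♮-Convexity and Its Applications in Operations. *Operations Research* **69** (2021) 1396–1408.

[4] R. K. Cheung and W. B. Powell. An Algorithm for Multistage Dynamic Networks with Random Arc Capacities, with an Application to Dynamic Fleet Management. *Operations Research* **44** (1996) 951–963.

[5] J. A. De Loera and S. Onn. All Linear and Integer Programs Are Slim 3-Way Transportation Programs. *SIAM Journal on Optimization* **17** (2006) 806–821.

[6] C. J. Donohue and J. R. Birge. An Upper Bound on the Expected Value of a Non-increasing Convex Function with Convex Marginal Return Functions. *Operations Research Letters* **18**, 213–221.

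[7] C. J. Donohue and J. R. Birge. An Upper Bound on the Network Recourse Function. Working Paper, Department of Industrial and Operations Engineering, University of Michigan (1995).

[8] L. F. Frantzeskakis and W. B. Powell. Bounding Procedures for Multistage Stochastic Dynamic Networks. *Networks* **23** (1993) 575–595.

[9] D. Gale and T. Politof. Substitutes and Complements in Network Flow Problems. *Discrete Applied Mathematics* **3** (1981) 175–186.

[10] F. Granot and A. F. Veinott, Jr. Substitutes, Complements and Ripples in Network Flows. *Mathematics of Operations Research* **10** (1985) 471–497.

[11] A. Itai. Two-Commodity Flow. *Journal of the ACM* **25** (1978) 596–611.

[12] A. Madansky. Bounds on the Expectation of a Convex Function of a Multivariate Random Variable. *Annals of Mathematical Statistics* **30** (1959) 743–746.

[13] K. Murota and A. Shioura. Substitutes and Complements in Network Flows Viewed as Discrete Convexity. *Discrete Optimization* **2** (2005) 256–268.

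[14] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, Princeton (1970).

[15] S. W. Wallace. A Piecewise Linear Upper Bound on the Network Recourse Function. *Mathematical Programming* **38** (1987) 133–146.
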